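# Random Dictators with Shared Inputs, One Label at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification with shared inputs, $n$ self-interested agents report binary labels for the same points, and a classifier must be chosen from a given class so as to keep their weighted 0-1 error low. Meir, Procaccia and Rosenschein [2009] proved that a dictator drawn according to the weights gives a 3-approximation for every class, and a 2-approximation if each agent's labels are realizable. With equal weights, both ratios drop by $2/n$.

We derive all four bounds at once by counting the cost of flipping a single label. The proof uses no auxiliary lemmas and no sums over pairs of agents. We also give a short proof of the accompanying deterministic lower bound that avoids the Gibbard–Satterthwaite theorem: for a class of three concepts and equal weights, no deterministic strategyproof mechanism has a ratio below $2n-1$.

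## 1 Introduction

When the people who label a dataset must also live with the resulting classifier, they have a reason to distort their labels. One remedy is to draw a single participant by lot and fit the classifier to that participant alone. Lying then achieves nothing, but almost all of the data is discarded. Our aim is to explain, as directly as possible, why this costs so little when everyone labels the same points.

**Previous work on strategyproof classification.** Meir et al. [2009] introduced the shared-inputs model, with binary labels and 0-1 loss. Their main results, Theorems 2.3 and 2.4, bound the ratio of the weighted random dictator by 3, and by $3-2/n$ for equal weights. If every agent's labels are matched by some concept, the bounds become 2 and $2-2/n$.

Their proof sketch introduces a distance between labelings, lists several of its properties, and bounds a double sum of distances between agents. Equal weights call for a finer estimate of that sum, and repeated points are set aside. The journal version is [Meir et al., 2012]. As we recall, it also contains the formulation in terms of the smallest weight that we use below. We claim none of the upper bounds as new.

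**Flipping labels: A motivating example.** Ten equally weighted editors mark the same articles as suitable or unsuitable. Reversing the verdict on one article adds at most 10 errors to their total. If the new verdict agrees with a given editor, it adds at most $9-1=8$.

Suppose that the optimal classifier makes $r$ errors for this editor. We can turn it into her own labeling at a cost of at most $8r$. Her favorite classifier is at most $r$ further flips away, which costs at most $10r$. For a random editor, the mean of $r$ is one tenth of the optimal total. The ratio is therefore at most $1+0.8+1=3-2/10$, and the last term disappears if no editor needs the second stage. The general proof is this same calculation.

**Overview of our results.** Section 2.2 proves the main results of Meir et al. in full: for every concept class, for arbitrary and equal weights, with and without realizability, and with repeated points allowed. It can be read immediately after the definitions. The same inequality gives their bound of $2n-1$ for the heaviest dictator.

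Section 2.1 treats their $\Omega(n)$ lower bound for deterministic mechanisms, originally proved by a reduction to the Gibbard–Satterthwaite theorem. We prove it from the definition of strategyproofness, for three concepts and equal weights, and obtain the exact constant $2n-1$.

**Related work.** The closest arguments come from voting in metric spaces. Feldman et al. [2016] give the factor 3 for the random dictator. Anshelevich and Postl [2017] interpolate between $2-2/n$ and $3-2/n$ using three lemmas. Like us, they bound the cost of each possible outcome and then average.

The shortest proof of $3-2/n$ that we know appears, for example, in [Ghasemi et al., 2026]. It applies the triangle inequality to the dictator and each other voter, leaving the dictator's own cost as a separate term. The inequality used there does not by itself give the realizable bounds. Our count handles all four bounds together, without estimating the other agents' costs one by one. The gain over that proof is modest and lies in the bookkeeping. Inequality (1) below can also be obtained by summing triangle inequalities, and for the factor 3 alone the metric argument is just as short.

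Our lower bound borrows two classical ideas, both proved here in the form we need. One is the monotonicity of strategyproof rules [Muller and Satterthwaite, 1977]. The other is the use of a Condorcet cycle to shrink a coalition, as in proofs of Arrow's theorem [Arrow, 1963].

## 2 The Decision-Theoretic Setting

We use the model of Meir et al. [2009]. A *concept class* $\mathcal C$ is a nonempty set of functions from an input space to $\{+,-\}$. The agents $I=\{1,\dots,n\}$, $n\ge2$, have weights $w_i\ge0$ summing to 1, and we write $w_{\min}=\min_i w_i$.

The agents share a public list of points $x_1,\dots,x_m$, possibly with repetitions. A *labeling* is a vector in $\{+,-\}^m$, and a concept $c$ is evaluated through its labeling $(c(x_1),\dots,c(x_m))$. Agent $i$ privately holds a labeling $Y_i$. The points and these labelings form the *dataset* $S$.

For any labeling $y$, whether or not it comes from a concept, the *risk* of agent $i$ and the *global risk* are

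$$R_i(y)=\frac1m\,\bigl|\{k: y_k\ne Y_{i,k}\}\bigr|,\qquad R_I(y)=\sum_{i\in I}w_iR_i(y).$$

Let $c^*\in\mathcal C$ minimize $R_I$, and put $\mathrm{OPT}=R_I(c^*)$. Let $c_i\in\mathcal C$ minimize $R_i$, with ties broken by any rule that ignores the other agents' labels. These minima exist because risks take finitely many values. The dataset is *individually realizable* if $R_i(c_i)=0$ for all $i$.

A *mechanism* maps the reported dataset to a concept, possibly at random, and makes no payments. It is *strategyproof* (SP) if no agent can lower its expected risk by misreporting, whatever the others report. It is an *$\alpha$-approximation* if, on every truthfully reported dataset, its expected global risk is at most $\alpha\cdot\mathrm{OPT}$.

### 2.1 Deterministic Mechanisms

**Mechanism 1** (Heaviest Dictator). Fix an agent $h$ of maximum weight and return $c_h$.

Any fixed dictatorship is SP. A truthful dictator receives a concept of minimum risk, and no other report affects the outcome.

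**Theorem 2.1** (Meir et al. [2009]). *With shared inputs, Mechanism 1 is an SP $(2n-1)$-approximation for every concept class and all weights.*

This follows in one line from the main proof, so we derive it in Section 2.2. The next theorem shows that no deterministic SP mechanism improves on it for all classes.

**Theorem 2.2.** *Let $\mathcal C$ consist of the three concepts on $\mathbb R$ that are positive exactly on $[0,1)$, on $[1,2)$, and on $[2,3)$, respectively. For $n\ge2$ equally weighted agents with shared inputs, every deterministic SP $\alpha$-approximation mechanism has $\alpha\ge 2n-1$.*

There is no need to show that the mechanism has a dictator. It suffices to find one dataset on which one agent prevails over all the others.

*Proof.* Fix $L\ge2$ and take $L$ points in each interval. Represent a ranking of the three concepts by a fixed labeling that has $L$, $L-1$ and $0$ positive labels in the intervals of the first, second and third concept. These concepts then make $L-1$, $L+1$ and $3L-1$ errors, so an agent with this labeling strictly ranks them in the intended order. A *profile* gives each agent one of these six rankings.

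*Monotonicity.* Suppose that the outcome at a profile is $z$, and the rankings change so that whatever an agent ranked below $z$ stays below $z$. Then the outcome is still $z$. To see this, change one ranking at a time. If the outcome moved to $z'\ne z$, strategyproofness would place $z'$ below $z$ in the old ranking, and hence in the new one. An agent with the new ranking would then gain by reporting the old one.

*A small coalition.* Choose a profile, with outcome $a$, and a concept $b\ne a$, so that the set $T$ of agents ranking $a$ above $b$ has the smallest possible size. Call the third concept $c$. By monotonicity, the outcome is also $a$ at the profile

$$P:\qquad T:\ a\succ b\succ c,\qquad I\setminus T:\ b\succ a\succ c.$$

Suppose that $|T|\ge2$. Pick $i\in T$ and consider

$$Q:\qquad i:\ a\succ b\succ c,\qquad T\setminus\{i\}:\ c\succ a\succ b,\qquad I\setminus T:\ b\succ c\succ a.$$

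In $Q$, only $i$ ranks $a$ above $c$, and only the agents in $T\setminus\{i\}$ rank $c$ above $b$. By the minimality of $|T|$, the outcome is neither $a$ nor $c$, so it is $b$. Moving $c$ to the bottom of every ranking turns $Q$ into $P$ and, by monotonicity, keeps the outcome $b$. This is a contradiction, so $|T|\le1$.

*The bad dataset.* Starting from $P$, replace the labelings of the agents outside $T$, one at a time, by the labeling of $b$ itself. The outcome never becomes $b$: the first agent to cause this would obtain its unique favorite by misreporting.

Consider the final dataset. If $T$ is empty, then $\mathrm{OPT}=0$ while the outcome has positive risk, which rules out every finite $\alpha$. If $|T|=1$, then $b$ makes $L+1$ errors in total, and each other concept makes at least $(L-1)+2L(n-1)$. Hence

$$\alpha\ \ge\ \frac{(L-1)+2L(n-1)}{L+1}\ =\ 2n-1-\frac{2n}{L+1}.$$

Letting $L\to\infty$ completes the proof. ∎

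Taking $L=2$ shows that six points already force a ratio of at least $4n/3-1$.

### 2.2 Randomized Mechanisms

**Mechanism 2** (Weighted Random Dictator). Draw one agent, choosing $i$ with probability $w_i$, and return $c_i$.

The draw ignores the reports and selects a fixed dictatorship. The mechanism is therefore SP, even for an agent who knows the result of the draw. The following statement contains both main theorems of Meir et al. [2009].

**Theorem 2.3.** *With shared inputs, Mechanism 2 is an SP $(3-2w_{\min})$-approximation for every concept class and all weights. On individually realizable datasets it is a $(2-2w_{\min})$-approximation. In particular, the two ratios are at most $3$ and $2$ for arbitrary weights, and at most $3-2/n$ and $2-2/n$ for equal weights.*

*Proof.* Flipping one label changes each agent's risk by $\pm1/m$, so it adds at most $1/m$ to the global risk. If the new label agrees with agent $i$, then that agent's risk falls, and the flip adds at most $(1-w_i)/m-w_i/m=(1-2w_i)/m$.

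Turn $c^*$ into $Y_i$ by $mR_i(c^*)$ flips of the latter kind, and then turn $Y_i$ into $c_i$ by $mR_i(c_i)$ further flips. This gives

$$R_I(c_i)\ \le\ \mathrm{OPT}+(1-2w_i)\,R_i(c^*)+R_i(c_i).\tag{1}$$

Bound $1-2w_i$ by $1-2w_{\min}$ and average over the dictator. Since $\sum_i w_iR_i(c^*)=\mathrm{OPT}$, the expected global risk is

$$\sum_i w_iR_I(c_i)\ \le\ (2-2w_{\min})\,\mathrm{OPT}+\sum_i w_iR_i(c_i).$$

The last sum is at most $\mathrm{OPT}$ because $R_i(c_i)\le R_i(c^*)$, and it is zero if $S$ is individually realizable. ∎

The intermediate labelings need not belong to $\mathcal C$ or agree on copies of a point. This is why neither the concept class nor repeated points need any attention.

*Proof of Theorem 2.1.* We have $R_h(c_h)\le R_h(c^*)\le \mathrm{OPT}/w_h$ and $w_h\ge1/n$. By (1),

$$R_I(c_h)\le \mathrm{OPT}+2(1-w_h)R_h(c^*)\le\Bigl(\frac2{w_h}-1\Bigr)\mathrm{OPT}\le(2n-1)\,\mathrm{OPT}.\qquad∎$$

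A standard example (cf. [Anshelevich and Postl, 2017]) shows that both bounds in Theorem 2.3 are tight when $w=w_{\min}>0$. Let $\mathcal C$ consist of the two constant concepts. A lightest agent labels a fraction $t>1/2$ of the points positive, and all other labels are negative. Since $w\le1/2$, we have $\mathrm{OPT}=wt$. The mechanism has expected risk $(1-w)wt+w(1-wt)$, so its ratio is $1+1/t-2w$. This equals $2-2w$ in the realizable case $t=1$, and tends to $3-2w$ as $t\to1/2$.

## 3 Discussion

Inequality (1) separates the two costs of a random dictatorship. Adopting one agent's labels adds at most $(1-2w_{\min})\mathrm{OPT}$ to the optimal risk in expectation. Fitting a concept to those labels adds at most another $\mathrm{OPT}$, and realizability removes this second cost.

We have not revisited the learning-theoretic results of Meir et al. [2009], which combine the upper bound with sampling arguments. Nor have we reproved the lower bound of $3-2/n$ for randomized SP mechanisms [Meir et al., 2011], whose proof uses a characterization of random dictatorships. It would be interesting to know whether that characterization can be avoided, as the Gibbard–Satterthwaite theorem was avoided here.
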